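# Causal Controllability and Exact Harmonic Synthesis under Variable Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops a controllability theory for linear phase-periodic systems whose future frequency is unknown to the controller. The coefficients are trigonometric polynomials in the phase and affine in the frequency. The frequency lies in an interval, with or without bounds on finitely many of its derivatives. The main result concerns the two-vertex LMI of harmonic state-feedback synthesis, taken in its scheduled form when derivatives are bounded. Some causal controller, possibly nonlinear and with memory, can make the state arbitrarily small in arbitrarily short time if and only if this LMI is feasible for every decay rate, with polynomially bounded overshoot and gain. Both properties are equivalent to a Kalman-type condition and to a Hautus-type condition, without any constant-rank assumption. These two conditions remain valid for several rate-bounded parameters, whereas exactness of the LMI fails for two. For a nondegenerate class of uncontrollable systems, we determine the order of the best decay rate as the frequency range or the acceleration bound tends to zero, and show that the LMI attains it. The results are applied to the design model of a variable-speed synchronous motor.

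## 1 Introduction

Harmonic control describes a periodic system through the Fourier coefficients of its signals, which makes time-invariant design tools available [2]. At constant frequency it rests on a complete structural theory. A rank test decides controllability [3], controllability allows any decay rate to be assigned [4], and every stabilizing linear periodic feedback has a quadratic Lyapunov function. The designer therefore knows in advance when the synthesis inequalities can be solved.

Grosso et al. [1] have extended harmonic synthesis to variable frequency. They show that a linear matrix inequality (LMI), imposed at the two extreme frequencies, guarantees stability for every frequency profile between them. The condition is sufficient, and two questions remain. For which systems does it deliver any desired performance? When it does not, could another controller do so? Controllability along each profile does not settle these questions, because a controller sees only the past of the frequency. Moreover, under time-varying uncertainty nonlinear feedback can succeed where linear feedback fails [5].

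The closest earlier work concerns uncertain systems with constant nominal matrices. Quadratic stabilizability is characterized in [6], and its finite-time and arbitrary-rate versions are studied for norm-bounded uncertainty in [7,8]. There, the quadratic certificate is part of the problem statement. Fixed-time and arbitrarily fast stabilization of discrete-time switched systems is treated in [9], and homogeneous designs for continuous-time switched systems in [10]. Related subspace recursions appear in robust geometric control [11] and in stochastic controllability [12]. Variable frequency adds a further difficulty: the phase and the speed have their own dynamics, and they can be steered along the sets where ranks drop. To our knowledge, no necessary and sufficient condition over all causal controllers was available in this setting.

We give such a condition for small-time controllability, and we show that the LMI decides this property exactly. The result is an alternative. Either the LMI yields static linear feedbacks of every decay rate with polynomial overshoot, or the frequency can be varied so that, over a short interval, no causal controller brings the state below a fixed level. We also show that the second case is generic for systems with many states and a frequency-independent input matrix, however small the admissible acceleration.

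Section 2 states the problem. Section 3 establishes the Kalman-type and Hautus-type conditions, and Section 4 proves exactness of the LMI. Section 5 quantifies the limits caused by frequency variation. Section 6 treats the motor drive of [1], and the Appendix covers several parameters.

**Notations:** $\mathrm{He}(M)=M+M^\top$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. A prime on a function of the phase denotes $d/d\theta$. The vectors $e_l$ form the standard basis, and $\mathrm j^2=-1$.

## 2 Variable-Frequency Systems

We consider the systems introduced in [1],

$$\dot x=\big(A_0(\theta)+\omega A_1(\theta)\big)x+\big(B_0(\theta)+\omega B_1(\theta)\big)u,\qquad \dot\theta=\omega, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and trigonometric polynomials $A_i,B_i$. The frequency is driven by a measurable signal $\delta(t)\in[-1,1]$ in one of the following ways.

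- **Class $\Omega_0$:** $\omega=\bar\omega+a\delta$, with $0<a<\bar\omega$.
- **Class $\Omega_r$, $r\ge1$:** $\omega^{(r)}=a\delta$, subject to $\omega\in[\omega_{\min},\omega_{\max}]$ and $|\omega^{(k)}|\le a_k$ for $0<k<r$. All bounds are positive and $\omega_{\min}<\omega_{\max}$.

With $\rho=(\cos\theta,\sin\theta,\omega,\dots,\omega^{(r-1)})$, or $\rho=(\cos\theta,\sin\theta)$ if $r=0$, each case has the form

$$\dot\rho=f(\rho,\delta),\qquad \dot x=A(\rho,\delta)x+B(\rho,\delta)u,\qquad \rho\in\mathbb X,\quad\delta\in\Delta. \tag{2}$$

Here $\mathbb X\subset\mathbb R^d$ is compact and semialgebraic, $\Delta$ is a compact convex polytope, and $f,A,B$ are polynomial in $\rho$ and affine in $\delta$. We work with the general model (2). A *profile* from $\rho_0$ is a measurable $\Delta$-valued signal for which $\rho$ stays in $\mathbb X$.

**Definition 1.** Given $\rho_0$, $x_0$ and $h>0$, a *causal controller* is any map from profiles on $[0,h]$ to inputs in $L^1(0,h)$ such that profiles that agree on $[0,t]$ produce inputs that agree on $[0,t]$. The system is *causally controllable* if, for all $\rho_0,x_0$ and all $h,\varepsilon>0$, some causal controller achieves $|x(h)|\le\varepsilon$ for every profile.

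This definition covers every well-posed state feedback, including nonlinear and dynamic ones that measure $\rho$ and $\delta$.

For a matrix function $R(\rho)$, set

$$D_\delta R=\sum_l f_l(\rho,\delta)\frac{\partial R}{\partial\rho_l},\qquad \nabla_\delta R=A(\rho,\delta)R-D_\delta R.$$

The synthesis LMI with decay rate $\alpha$ asks for polynomial matrices $S(\rho)\succ0$ and $Y(\rho)$ such that

$$Q_S-\mathrm{He}(BY)\prec0,\qquad Q_S:=\mathrm{He}(AS)+2\alpha S-D_\delta S, \tag{3}$$

on $\mathbb X$ at the vertices of $\Delta$. Under $u=-YS^{-1}x$, the function $x^\top S^{-1}x$ then decays at rate $2\alpha$ along every profile. For $\Omega_0$ we have $D_\delta S=\omega S'$, and (3) with $\alpha=0$ is the phase-domain form of the harmonic LMI of [1]. For $\Omega_1$ it is the usual rate-bounded inequality [13].

We use the following facts from real algebraic geometry [14, Ch. 2].

**Property 1.**

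(a) Sets defined by first-order formulas from semialgebraic data are semialgebraic. Semialgebraic families of nonempty sets have semialgebraic selections. A nonempty semialgebraic set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$.

(b) The domain of a semialgebraic map splits into finitely many cells on which the map is smooth. After a permutation of coordinates, a cell of dimension $e$ is the graph of a smooth semialgebraic map over an open subset of $\mathbb R^e$.

(c) A continuous semialgebraic function on a closed set is bounded by a polynomial.

(d) Let $\Phi$ be smooth and semialgebraic on an open set $U\subset\mathbb R^d$, and let $\ell<\infty$. There is a semialgebraic $C^\ell$ function $\chi>0$ on $U$ such that $\chi\Phi$, extended by zero, is $C^\ell$ on $\mathbb R^d$.

To obtain (d), write $U$ as a finite union of sets $\{g_1>0,\dots,g_k>0\}$ with polynomial $g_i$. Let $\chi_0$ be the sum of the corresponding products $\prod_i\max(g_i,0)^{\ell+1}$. By the Łojasiewicz inequality, applied to the derivatives of $\Phi$, a high power of $\chi_0$ serves as $\chi$.

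## 3 Kalman-Type and Hautus-Type Conditions

In this section $\Delta$ is any polytope. For a matrix $G(\rho,\delta)$ with $n$ rows, the directions available for every $\delta$ form the subspace

$$\operatorname{core}G(\rho)=\bigcap_{\delta\in\Delta}\operatorname{im}G(\rho,\delta),\qquad \big(\operatorname{core}G(\rho)\big)^\perp=\sum_{\delta\in\Delta}\ker G(\rho,\delta)^\top. \tag{4}$$

**Definition 2.** A *chain* is a sequence of semialgebraic $C^1$ matrix functions $R_0,\dots,R_{N-1}$ on $\mathbb R^d$ such that

$$\operatorname{im}R_k\subset\operatorname{core}G_k\ \text{ on }\mathbb X,\qquad\text{where } G_0=B,\quad G_{k+1}=[\,G_k\ \ \nabla_\delta R_k\,].$$

It is *complete* if $\operatorname{core}G_N=\mathbb R^n$ everywhere on $\mathbb X$.

Thus $G_N$ is a Kalman matrix in which a direction may be differentiated only if it is available for every $\delta$. Each $G_k$ is affine in $\delta$.

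The dual object is a family of left vectors, each with its own value of $\delta$.

**Definition 3.** A *trap* consists of a nonempty $C^2$ submanifold $\Sigma\subset\mathbb X$, possibly a point, pointwise independent $C^1$ maps $v_1,\dots,v_s:\Sigma\to\mathbb R^n$ with $s\ge1$, and $C^1$ maps $\delta_i:\Sigma\to\Delta$. For each $i$ we require, at $\delta=\delta_i(\rho)$,

$$f\text{ is tangent to }\Sigma,\qquad v_i^\top B=0,\qquad D_\delta v_i^\top+v_i^\top A=\sum_jM_{ij}(\rho)\,v_j^\top \tag{5}$$

for some continuous functions $M_{ij}$.

**Theorem 1.** *System (2) has either a trap or a complete chain, and not both. In the second case, for each finite $\ell\ge1$ it has a complete chain of class $C^\ell$ and length $N\le n(d+1)$.*

The construction alternates between differentiating and adding functions that vanish on the remaining singular set. This pattern is borrowed from Kohn's multiplier algorithm [15].

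**Proof.** *Not both.* Given a trap and a chain, we show that $v_i^\top G_k(\rho,\delta_i)=0$ on $\Sigma$ for all $i$ and $k$. This holds for $k=0$. If it holds for $k$, then (4) gives $v_j^\top R_k=0$ on $\Sigma$ for every $j$. Differentiating along the tangent vector $f(\rho,\delta_i)$ and using (5),

$$v_i^\top\nabla_{\delta_i}R_k=(D_{\delta_i}v_i^\top+v_i^\top A)R_k=0. \tag{6}$$

The claim follows, so the chain is not complete.

*Construction.* Suppose there is no trap, and let $G$ be the last matrix of a $C^\ell$ chain. Assume that

$$E=\{\rho\in\mathbb X:\operatorname{core}G(\rho)\neq\mathbb R^n\}$$

is nonempty, of dimension $e$. We extend the chain by one step so that the core grows strictly at all points of $E$ outside a set of dimension less than $e$.

Split $E$ into cells on which the orthogonal projector $\Pi$ onto $\operatorname{core}G$ is smooth. Let $\Gamma$ be a cell of dimension $e$. In suitable coordinates $\rho=(\rho_a,\rho_b)$, it is a graph $\rho_b=g(\rho_a)$ over an open set $O\subset\mathbb R^e$. Define

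$$U=(O\times\mathbb R^{d-e})\setminus\overline{E\setminus\Gamma}.$$

Then $U$ is open and $U\cap E=U\cap\Gamma$. By Property 1(a), $\dim(\Gamma\setminus U)<e$. Extend $\Pi$ from $\Gamma$ to $U$ as a function of $\rho_a$, and put $\psi=\rho_b-g(\rho_a)$. Property 1(d) gives a $C^\ell$ matrix

$$R_\Gamma=\chi\,[\,\Pi\ \ \psi_1I\ \cdots\ \psi_{d-e}I\,]$$

that vanishes outside $U$. Its image lies in $\operatorname{core}G$ everywhere on $\mathbb X$: on $U\cap\Gamma$ we have $\psi=0$, and on the rest of $U\cap\mathbb X$ the core is $\mathbb R^n$. Let $R$ collect the blocks $R_\Gamma$ of all cells of dimension $e$, and set $G^+=[\,G\ \ \nabla_\delta R\,]$.

Suppose that $\operatorname{core}G^+=\operatorname{core}G$ on an $e$-dimensional subset of some $U\cap\Gamma$. At each such point, (4) provides a basis $v_1,\dots,v_s$ of $\ker\Pi\ne\{0\}$ and values $\delta_i$ with $v_i^\top G^+(\rho,\delta_i)=0$. By Property 1(a,b), these can be chosen smooth on a nonempty relatively open set $\Sigma\subset U\cap\Gamma$. We check (5).

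First, $v_i^\top B=0$, because $B$ is a block of $G^+$. Second,

$$0=v_i^\top\nabla_{\delta_i}(\chi\psi_lI)=-\chi\,(D_{\delta_i}\psi_l)\,v_i^\top$$

for each $l$, so $f(\rho,\delta_i)$ is tangent to $\Sigma$. We may therefore differentiate $v_i^\top\Pi=0$ along this vector, which gives

$$0=v_i^\top\nabla_{\delta_i}(\chi\Pi)=\chi\,(D_{\delta_i}v_i^\top+v_i^\top A)\,\Pi.$$

This is the third condition of (5). We have found a trap, contrary to assumption, so the core grows as claimed.

After at most $n$ such steps, the set $E$ is empty or has dimension less than $e$. Starting from $G=B$, it is empty after at most $n(d+1)$ steps. $\square$

A trap gives a rule for varying the frequency that defeats every controller.

**Theorem 2.** *Consider a trap and put $y_i=v_i(\rho)^\top x$. Suppose that all concatenations of the flows $\dot\rho=f(\rho,\delta_i(\rho))$ from $\rho_0\in\Sigma$ stay, on $[0,h]$, in a compact subset of $\Sigma$ where $\max_i\sum_j|M_{ij}|\le\gamma$. Then, for every $\lambda>1$ and every causal controller, some profile gives*

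$$|y(t)|_\infty\ge e^{-\lambda\gamma t}\,|y(0)|_\infty,\qquad 0\le t\le h. \tag{7}$$

*In particular, a system with a trap is not causally controllable.*

**Proof.** Assume $y(0)\ne0$. Choose an index $i$ for which $|y_i|$ is maximal, and apply $\delta=\delta_i(\rho)$. At the first time when $|y|_\infty=\lambda|y_i|$, switch to a maximal index and repeat. By causality, a switch does not alter the trajectory before it.

While $i$ is active, (5) gives $\dot y_i=\sum_jM_{ij}y_j$ whatever the input. Hence $|\dot y_i|\le\lambda\gamma|y_i|$. After $k$ switches, the active coordinate therefore has modulus at least $\lambda^ke^{-\lambda\gamma t}|y(0)|_\infty$.

Suppose the switching times accumulate in $[0,h]$. Continue the limiting signal by any one of the flows. The result is a profile, and by causality its trajectory coincides with the constructed one up to each switching time. That trajectory is unbounded on $[0,h]$, which is impossible for an integrable input. So there are finitely many switches, and (7) follows.

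The compactness hypothesis holds for every $\rho_0\in\Sigma$ when $h$ is small. If $y(0)\neq0$, (7) then bounds $|x(h)|$ from below by a positive number independent of the controller. $\square$

**Remark 1.** Causality matters. Consider

$$\dot x_1=u_1,\qquad\dot x_2=\omega u_1+u_2,\qquad\dot x_3=x_1+\omega u_2.$$

An adjoint solution $p$ with $p^\top B=0$ on an interval has constant $p_2,p_3$, with $\dot p_1=-p_3$ and $p_1p_3=p_2^2$. This forces $p_3=0$ and then $p=0$. The system is thus controllable on every interval along every known profile. Yet in $\Omega_0$, the vectors $(\omega_i^2,-\omega_i,1)$ for three distinct frequencies form a trap.

Traps of lower dimension also matter. The system $\dot x=(\omega-2-\cos\theta)u$ is controllable at every constant frequency. In $\Omega_1$ with $\omega\in[1/2,4]$, a short arc of the curve $\omega=2+\cos\theta$ around $\theta=0$ is a trap for every $a>0$.

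## 4 Exactness of the Two-Vertex LMI

We now take $\Delta=[-1,1]$, as in all the classes $\Omega_r$.

### 4.1 Two pointwise lemmas

The first lemma is a form of the known losslessness of scalings for one repeated real parameter [16]. It is the only place where we use that $\delta$ is scalar.

**Lemma 1.** *Let $G(\delta)$ and $Q(\delta)=Q(\delta)^\top$ be affine in $\delta\in[-1,1]$. Suppose that $v^\top Q(\delta)v<0$ whenever $v\neq0$ and $v^\top G(\delta)=0$. Then one matrix $Y$ satisfies $Q(\delta)-\mathrm{He}(G(\delta)Y)\prec0$ for all $\delta\in[-1,1]$.*

**Proof.** Otherwise, separation at the two endpoints gives $Z_\pm\succeq0$, not both zero, with

$$\sum_\pm Z_\pm G(\pm1)=0,\qquad\sum_\pm\operatorname{tr}\big(Z_\pm Q(\pm1)\big)\ge0.$$

Write $Z_++Z_-=VV^\top$ with $V$ of full column rank. Then $Z_+-Z_-=V\Lambda V^\top$ with $-I\preceq\Lambda\preceq I$. After multiplying $V$ on the right by an orthogonal matrix, $\Lambda=\operatorname{diag}(\delta_i)$. In terms of the columns $v_i$ of $V$, the two relations become

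$$\sum_iv_iv_i^\top G(\delta_i)=0,\qquad\sum_iv_i^\top Q(\delta_i)v_i\ge0.$$

Since the $v_i$ are independent, the first gives $v_i^\top G(\delta_i)=0$ for each $i$. The second then contradicts the hypothesis. $\square$

**Lemma 2.** *The coefficients for which a finite system of strict LMIs $F_l(z)\prec0$ is feasible form an open set. On this set, a solution can be chosen as a smooth semialgebraic function of the coefficients.*

**Proof.** Openness is clear. The function $|z|^2-\sum_l\log\det(-F_l(z))$ has a positive definite Hessian and compact sublevel sets. Its minimizer is the unique feasible zero of its gradient, which is rational. The minimizer is therefore semialgebraic, and it is smooth by the implicit function theorem. $\square$

### 4.2 Main result

**Theorem 3.** *For system (2) with $\Delta=[-1,1]$, and in particular for (1) in any class $\Omega_r$, the following are equivalent.*

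1. *The system is causally controllable.*
2. *There is no trap.*
3. *There is a complete chain.*
4. *There are $c,q>0$ such that, for every $\alpha\ge1$, the two-vertex LMI (3) has a solution with $I\preceq S\preceq c\alpha^qI$ and $\|Y\|\le c\alpha^q$ on $\mathbb X$.*
5. *For every $h>0$, some linear feedback $u=-K(t,\rho)x$ on $[0,h)$ drives $x$ and $u$ to zero as $t\to h$, uniformly over all profiles and all $|x_0|\le1$.*

**Proof.** Theorems 2 and 1 give $1\Rightarrow2\Leftrightarrow3$, and $5\Rightarrow1$ is immediate.

*$3\Rightarrow4$.* By Theorem 1, we may take a complete chain of length $N$ and class $C^{N+1}$. Call a function of $(\rho,\alpha)$ *tame of class $C^k$* if it is semialgebraic and $C^k$ on a neighbourhood of $\mathbb X\times[1,\infty)$. For $k=N,\dots,0$ we construct $S_k$, tame of class $C^{k+1}$, such that for all $\rho\in\mathbb X$, $\alpha\ge1$ and $\delta\in[-1,1]$,

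$$S_k\succeq2^{k-N}I,\qquad v^\top Q_{S_k}v<0\ \text{ whenever }v\ne0\text{ and }v^\top G_k=0. \tag{8}$$

Since the chain is complete, $S_N=I$ satisfies (8).

Suppose $S=S_{k+1}$ is known, and write $R=R_k$. Lemmas 1 and 2 give $Y_1,Y_2$, tame of class $C^{k+1}$ and independent of $\delta$, with

$$Q_S-\mathrm{He}\big(G_kY_1+(\nabla_\delta R)Y_2\big)\prec0. \tag{9}$$

We remove the fictitious input $Y_2$ by absorbing it into the Lyapunov matrix:

$$\begin{aligned}S_k&=S-\mathrm{He}(RY_2)+2RY_2S^{-1}Y_2^\top R^\top\\&=\tfrac12S+\tfrac12(S-2RY_2)S^{-1}(S-2RY_2)^\top\succeq\tfrac12S.\end{aligned}$$

Fix $(\rho,\alpha,\delta)$ and $v\neq0$ with $v^\top G_k=0$. Since $\operatorname{im}R\subset\operatorname{core}G_k$, we have $v^\top R=0$ at this point. The product rule then gives

$$S_kv=Sv-RY_2v,\qquad v^\top(D_\delta S_k)v=v^\top(D_\delta S)v-2v^\top(D_\delta R)Y_2v.$$

Consequently

$$v^\top Q_{S_k}v=v^\top Q_Sv-2v^\top(\nabla_\delta R)Y_2v,$$

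which is negative by (9). This proves (8) for $k$.

At $k=0$, Lemmas 1 and 2 give a continuous tame $Y$ such that $(S_0,Y)$ satisfies the inequality in (3). Multiply this pair by $2^{N+1}$, so that $S_0\succeq2I$. By Property 1(c), both matrices are bounded on $\mathbb X$ by a polynomial in $\alpha$. For each fixed $\alpha$, approximate them on $\mathbb X$ by polynomials in $\rho$, the first together with its derivatives. The inequality is strict, so it persists. This proves statement 4.

*$4\Rightarrow5$.* For suitable $c_1,q_1$, the feedback of rate $\alpha$ gives

$$|x(t)|+|u(t)|\le c_1\alpha^{q_1}e^{-\alpha(t-t_0)}|x(t_0)|,\qquad t\ge t_0. \tag{10}$$

As in [17], we concatenate feedbacks of increasing rates. Use $\alpha=4^k$ on consecutive intervals of length $h2^{-k}$, $k\ge1$. Across the $k$-th interval, $|x|$ is multiplied by at most $c_14^{kq_1}e^{-h2^k}$. Within it, the factor in (10) is at most $c_14^{kq_1}$. Hence $x$ and $u$ tend to zero uniformly. $\square$

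In the class $\Omega_0$, the matrices in statement 4 have finitely many harmonics, and the gain depends only on the phase. For causal controllability, nothing is gained by measuring the speed, storing its history, or using nonlinear feedback.

**Corollary 1.** *If the data of (2) are real algebraic numbers and $\Delta=[-1,1]$, the statements of Theorem 3 are decidable.*

**Proof.** If the construction in Theorem 1 does not produce a complete chain, it produces a semialgebraic trap on a graph. For a fixed description format, the existence of either object is a first-order sentence over the reals, which is decidable by Tarski's theorem. Enumerate the formats until one of the two is found. $\square$

## 5 Limits Imposed by Frequency Variation

### 5.1 A rank test without rate bounds

In the class $\Omega_0$, the chain condition reduces to a recursion. Set $\mathcal R_0=\{0\}$ and

$$\mathcal R_{k+1}(\theta)=\bigcap_{|\omega-\bar\omega|\le a}\Big(\mathcal R_k(\theta)+\operatorname{im}\big[\,B(\theta,\omega)\ \ \ A(\theta,\omega)\Pi_k-\omega\Pi_k'\,\big]\Big), \tag{11}$$

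where $\Pi_k$ is the orthogonal projector onto $\mathcal R_k$. By Property 1, each $\Pi_k$ is defined and smooth outside finitely many phases. Without the intersection, (11) is the test of Silverman and Meadows [3].

**Corollary 2.** *System (1) is causally controllable in $\Omega_0$ if and only if $\mathcal R_n(\theta)=\mathbb R^n$ for all but finitely many phases.*

**Proof.** Since $\omega>0$, the manifold of any trap contains an arc. By (6) and induction, its vectors are orthogonal to every $\mathcal R_k$ there.

Conversely, suppose $\mathcal R_n\ne\mathbb R^n$ at infinitely many phases. Then $\mathcal R_{k+1}=\mathcal R_k\ne\mathbb R^n$ on some arc, for some $k<n$. On a smaller arc, (4) and Property 1 give a smooth basis $v_i$ of $\mathcal R_k^\perp$ and smooth values $\delta_i$ with $v_i^\top[\,B\ \ \nabla_{\delta_i}\Pi_k\,]=0$. The identity in (6) shows that this is a trap. $\square$

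### 5.2 Generic loss of controllability

In the rest of this section $B_1=0$, so that $B=B(\theta)$. Define

$$W_0=B,\qquad W_{k+1}=\nabla_0W_k,\qquad F=A_1B-B'.$$

For $1\le k\le r$, induction shows that $W_k$ depends only on $\theta,\omega,\dots,\omega^{(k-1)}$, and that it is affine in the last variable with coefficient $(-1)^{k-1}F$. Together with a direct computation for $r=0$, this gives, in the class $\Omega_r$,

$$\nabla_\delta W_k=W_{k+1}\quad(k<r),\qquad\nabla_\delta W_r=W_{r+1}+(-1)^ra\delta F. \tag{12}$$

Fix $n$, $m$, the frequency class and a maximal harmonic order. *Generic* means for all coefficients outside a proper algebraic subset.

**Theorem 4.** *Let $B_1=0$. If $n>(r+2)m$, a generic system (1) is not causally controllable in $\Omega_r$, however small $a>0$ is. If $n<2m$, a generic system is causally controllable in $\Omega_0$.*

**Proof.** Let $\rho_0$ correspond to $\theta=0$, an interior frequency $\bar\omega$ and zero derivatives. Put $W=[W_0\cdots W_r]$ and fix distinct values $\delta^0,\dots,\delta^m\in[-1,1]$. Suppose that at $\rho_0$ each matrix $[\,W\ \ \nabla_{\delta^j}W_r\,]$ has full column rank, and that their left kernels together span $\ker W^\top$.

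These conditions persist on a neighbourhood $\Sigma$ of $\rho_0$ in $\mathbb X$. There we can choose a smooth basis $v_i$ of $\ker W^\top$ from those kernels. By (12) and the identity in (6), $(D_{\delta_i}v_i^\top+v_i^\top A)W=0$ for the corresponding values $\delta_i$. Tangency is automatic, so this is a trap.

The conditions at $\rho_0$ are the nonvanishing of Gram determinants and of $\det(WW^\top+\sum_jP_j)$, where $P_j$ is the orthogonal projector onto the $j$-th left kernel. These functions are rational in the coefficients, so one example proves genericity.

Take constant coefficients and set $\bar A=A_0+\bar\omega A_1$. Then $W_k(\rho_0)=\bar A^kB$. With $b=(r+1)m$, choose

$$B=[e_1\cdots e_m],\qquad\bar Ae_l=e_{l+m}\ \ (l\le b),\qquad A_1e_l=e_{b+l+1}\ \ (l\le m).$$

The column ranks are full. The left kernel at $\delta$ contains every $e_l$ with $l>b+m+1$, and the vector $\sum_{l=0}^m\tau^{m-l}e_{b+1+l}$ with $\tau=-(-1)^ra\delta$. By Vandermonde's determinant, the $m+1$ kernels span $\ker W^\top$.

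For the second claim, the case $n\le m$ follows directly from Corollary 2. Let $m<n<2m$. Consider two maximal minors of $[\,B\ \ W_1+a\delta F\,]$. Both use all columns of $B$, and they use columns $1,\dots,n-m$ and $2,\dots,n-m+1$ of the second block, respectively. Their resultant, as polynomials of formal degree $n-m$ in $\delta$, is a trigonometric polynomial in $\theta$.

Take $B$ as above, $\bar Ae_l=A_1e_{l+1}=e_{m+l}$ for $l\le n-m$, and all other columns zero. The minors are then $1$ and $(a\delta)^{n-m}$. The resultant is therefore generically nonzero, so $\mathcal R_2=\mathbb R^n$ outside finitely many phases. $\square$

### 5.3 The best achievable decay rate

Let $\alpha_{\rm LMI}$ be the supremum of the rates for which (3) is feasible. Let $\alpha_{\rm c}$ be the supremum of the $\alpha$ such that, from every $(\rho_0,x_0)$, some causal controller on $[0,\infty)$ with locally integrable inputs keeps $e^{\alpha t}x(t)$ bounded along each profile. No restriction is placed on the overshoot. Clearly $\alpha_{\rm LMI}\le\alpha_{\rm c}$.

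**Theorem 5.** *Let $B_1=0$, $r\in\{0,1\}$ and $n=\mu m$, where $\mu$ is an integer with $\nu:=\mu-r-2\ge1$. Assume that*

$$T=[\,W_0\ \cdots\ W_{\mu-1}\,]\qquad\text{and}\qquad[\,W_0\ \cdots\ W_{\mu-2}\ \ F\,]$$

*are invertible on $\mathbb X$. Then there are $c_1,c_2>0$ such that, in the class $\Omega_r$ and for all small $a>0$,*

$$c_1\,a^{-1/\nu}\le\alpha_{\rm LMI}\le\alpha_{\rm c}\le c_2\,a^{-1/\nu}.$$

The matrix $T$ is the controllability matrix at constant frequency, so every rate is achievable when $a=0$.

**Proof.** Neither $\mathbb X$ nor $T$ depends on $a$. For $\beta\ge1$, write $x=\sum_{k=0}^{\mu-1}\beta^{-k}W_k\eta_k$ and $\eta_{-1}=u/\beta$. By (12),

$$\beta^{-1}\dot\eta_k=\eta_{k-1}+\beta^{k-\mu}L_k\eta_{\mu-1}+a\delta\sum_{l=r}^{\mu-1}\beta^{k-l-1}H_{kl}\eta_l, \tag{13}$$

where $L_k(\rho)$ and $H_{kl}(\rho)$ are smooth and independent of $a$ and $\beta$. The largest exponent $k-l-1$ is $\nu$. It occurs only for $H_{\mu-1,r}$, which is the last block of $(-1)^rT^{-1}F$ and is invertible by assumption.

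*Lower bound.* Take constant matrices $S_*,Y_*$ that solve (3) with rate 1 for the integrator chain $\dot\eta_k=\eta_{k-1}$. Set $\beta=(\varepsilon/a)^{1/\nu}$. The remaining coefficients of (13) are $O(\varepsilon+1/\beta)$. For a small fixed $\varepsilon$ and all small $a$, the strict inequality persists and certifies the rate $\beta$. With $T_\beta=T\operatorname{diag}(\beta^{-k}I)$, the polynomial matrices $S=T_\beta S_*T_\beta^\top$ and $Y=\beta Y_*T_\beta^\top$ thus solve (3) with $\alpha=\beta$.

*Upper bound.* Set $\beta=a^{-1/\nu}$ and $\bar\eta=(\eta_{r+1},\dots,\eta_{\mu-1})$. For $k>r$, (13) reads

$$\beta^{-1}\dot\eta_k=E_k(\rho,\delta)\,\eta_r+N_k(\rho,\delta)\,\bar\eta.$$

The coefficients and their derivatives are bounded uniformly as $a\to0$. Moreover,

$$E_{r+1}=I+O(a),\qquad E_{\mu-1}=\delta H_{\mu-1,r},\qquad E_k(\rho,0)=0\quad(k\ge r+2).$$

For a sign $\sigma=\pm1$, define

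$$y=\big(\eta_{\mu-1}-E_{\mu-1}(\rho,\sigma)E_{r+1}(\rho,\sigma)^{-1}\eta_{r+1},\ \ \eta_{r+2},\dots,\eta_{\mu-1}\big).$$

The map $\bar\eta\mapsto y$ and its inverse are uniformly bounded. Assign $\delta=\sigma$ to the first block of $y$, and $\delta=0$ to the others. In each case $\eta_r$ cancels from the derivative. We obtain a trap with $\gamma\le c\beta$, where $c$ does not depend on $a$.

Apply Theorem 2 with $\lambda=2$ on consecutive unit intervals. If $r=1$, start at the midpoint of $[\omega_{\min},\omega_{\max}]$, and at each integer time choose $\sigma$ pointing towards it. Then $\omega$ stays within $a$ of the midpoint, so the profile is admissible. A change of $\sigma$ alters $|y|_\infty$ by a uniformly bounded factor. Hence $\alpha_{\rm c}\le2c\beta+O(1)$. $\square$

## 6 Application to Variable-Speed Motor Drives

We consider the augmented linear model used for synthesis in [1, Sec. 7], in which $\omega\in[10,200]$ rad/s is treated as an independent parameter of class $\Omega_0$. The motor has four pole pairs, and its three currents are fully actuated. In Park coordinates, a normalized speed error $s$ obeys

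$$\dot s=i_q-bs,\qquad b=B_f/J=2/3\ \mathrm{s}^{-1}.$$

The controller integrates $s$ and $i_d$ with respect to the phase. It also contains the harmonic integrators

$$\dot z_k=\omega\,e^{-\mathrm j(k-4)\theta}(i_d+\mathrm ji_q),\qquad k=0,2,6,8.$$

At any constant $\omega>0$ this model is controllable. Indeed, in rotating coordinates $i_d$ drives the distinct modes $0,\pm2\mathrm j\omega,\pm4\mathrm j\omega$, and $i_q$ separately drives $-b,0,\pm2\mathrm j\omega,\pm4\mathrm j\omega$.

**Proposition 1.** *For this model, $\alpha_{\rm c}\le42\ \mathrm s^{-1}$.*

**Proof.** The variable $\zeta_1+\mathrm j\zeta_2=e^{2\mathrm j\theta}(z_6-\bar z_2)/(2\mathrm j)$ satisfies

$$\dot\zeta_1=\omega(i_q-2\zeta_2),\qquad\dot\zeta_2=2\omega\zeta_1.$$

Put $y_1=\zeta_1-10s$, $y_2=\zeta_1/2-10s$ and $y_3=\zeta_2/2$. Then

$$\begin{aligned}\dot y_1&=b(y_1-2y_2)-40y_3&&\text{when }\omega=10,\\\dot y_2&=b(y_1-2y_2)-40y_3&&\text{when }\omega=20,\\\dot y_3&=20(y_1-y_2)&&\text{when }\omega=10.\end{aligned}$$

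This is a trap on the whole circle, with $\gamma=40+3b=42$. Apply Theorem 2 on consecutive intervals and let $\lambda\to1$. $\square$

The limit arises because the single current $i_q$ acts on the speed and on the harmonic integrators with gains whose ratio depends on $\omega$. It disappears if the internal model targets the speed ripple instead of the harmonics of $i_q$.

**Proposition 2.** *Replace the integrators by $\dot z=\omega(J_zz+L_di_d+L_ss)$, where $(J_z,[L_d\ L_s])$ is any constant controllable pair. Then the model is causally controllable in every class $\Omega_0$. In particular, (3) is feasible for every decay rate, every number of harmonics and every compact interval of positive speeds.*

**Proof.** Apply (11) in Park coordinates. The subspace $\mathcal R_1$ consists of the currents. Next, $\mathcal R_2$ also contains the $s$-axis and $L_d$, and $\mathcal R_3$ contains $L_s$. By induction, $\mathcal R_{3+k}$ contains the image of $J_z^k[L_d\ L_s]$. The sequence therefore reaches the whole space. Since the coefficients are constant, it grows strictly until it does so. Corollary 2 and Theorem 3 conclude. $\square$

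## Conclusion

For variable-frequency systems with finitely many harmonics, the two-vertex LMI characterizes small-time controllability by arbitrary causal controllers, with or without bounds on the derivatives of the frequency. A complete chain leads to the feedback, and a trap gives the frequency variations that defeat every controller. Under the rank assumptions of Theorem 5, the LMI also attains the optimal order of the decay rate when controllability fails. We do not claim that it is necessary for stabilization at a single prescribed rate.

## Appendix: Several Parameters

Model (2) with a general polytope covers systems with several independent speeds. It also covers every parameter-varying system with polynomial coefficients and box constraints on the parameters and their rates.

**Theorem 6.** *For any polytope $\Delta$, statements 1, 2 and 3 of Theorem 3 are equivalent. They hold if and only if, for fixed $c_1,q_1$ and every $\alpha\ge1$, some dynamic state feedback, started from zero controller state at $t_0$, achieves (10). If $\Delta$ is a square, they do not imply feasibility of (3), even for $\alpha=0$.*

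**Proof.** Theorems 1 and 2 hold for any polytope, and the concatenation argument shows that (10) implies statement 1. It remains to obtain (10) from a complete chain, which we take of class $C^{N+2}$. We combine a minimax step, as in [18], with homogeneous backstepping, as in [19].

Let $\xi=(x,z)$, where $z$ is a controller state. A *certificate for $G$* is a semialgebraic function $V(\rho,\alpha,\xi)$, defined for $(\rho,\alpha)$ near $\mathbb X\times[1,\infty)$. It is positively homogeneous of degree 2 in $\xi$. For $\xi\neq0$ it is positive and satisfies, for all $\rho\in\mathbb X$, $\alpha\ge1$ and $\delta\in\Delta$,

$$V_xG=0\ \text{ and }\ V_z=0\quad\Longrightarrow\quad\mathcal LV:=V_xAx+D_\delta V+2\alpha V<0. \tag{14}$$

We construct a certificate for $G_k$ that is $C^{k+2}$ away from $\xi=0$. For $k=N$, take $V=|x|^2$.

Let $V$ be such a certificate for $G_{k+1}$, and write $R=R_k$. At each point with $\xi\ne0$, consider the inequalities

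$$\mathcal LV+V_x\big(G_k\kappa_1+(\nabla_\delta R)\kappa_2\big)+V_z\kappa_3<0 \tag{15}$$

at the vertices of $\Delta$. If they had no common solution $\kappa$, Farkas' lemma would give a convex combination of vertices that violates (14). Apply Lemma 2 on $|\xi|=1$, and extend $\kappa$ homogeneously with degree 1. The result is semialgebraic and $C^{k+2}$ away from $\xi=0$. By Property 1(c), after shrinking the neighbourhood, $|\kappa_2|^2<M|\xi|^2$ for $\xi\ne0$, where $M=c\alpha^q$ with $q$ an integer.

Introduce a new controller state $w$. For a large integer $P$, set

$$U(\xi,w)=\Big(V^P+V^{P-1}|w-\kappa_2|^2+\max(|w|^2-M|\xi|^2,0)^P\Big)^{1/P}.$$

Away from the origin, $U$ is positive and of class $C^{k+2}$. This includes the points with $\xi=0$, because the coefficients of the first two terms, as polynomials in $w$, are homogeneous in $\xi$ of degree at least $2P-2$. Define

$$\hat V(x,z,w)=U\big((x-Rw,z),w\big).$$

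Suppose that $\hat V_xG_k$, $\hat V_z$ and $\hat V_w$ vanish at a nonzero point, and now write $\xi=(x-Rw,z)$. Then $\hat V_xR=0$, and hence $U_w=0$. If $|w|^2>M|\xi|^2$, then $U_ww>0$, a contradiction. So $\xi\neq0$, and $U_w=0$ forces $w=\kappa_2(\xi)$. At such a point, $U$ and $V$ have the same value and first derivatives. Therefore

$$\mathcal L\hat V=(\mathcal LV)(\xi)+V_x(\nabla_\delta R)\kappa_2,$$

which is negative by (15). Thus $\hat V$ is a certificate for $G_k$.

For $G_0=B$, the same selection gives a feedback $u=\kappa_1$, $\dot z=\kappa_3$. It is Lipschitz in $\xi$ and yields $\dot V\le-2\alpha V$. Property 1(c) bounds $V$, $1/V$ and $\kappa_1$ on $|\xi|=1$ by a polynomial in $\alpha$. This proves (10).

For the last claim, let $\mathbb X$ be a point, $f=0$, $A=0$, $\Delta=[-2,2]^2$ and

$$B(\delta)=[\,\delta_1I-\sigma_1\ \ \ \delta_2I-\sigma_2\,],\qquad\sigma_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\sigma_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

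The matrices $\sigma_1,\sigma_2$ have no common eigenvector. Hence $B(\delta)$ is always onto, and the empty chain is complete. At the four vertices, the matrices $Z_\delta=I+(\delta_1\sigma_1+\delta_2\sigma_2)/4$ are positive definite and satisfy $\sum_\delta Z_\delta B(\delta)=0$. Pairing them with (3) shows that it is infeasible for every $\alpha\ge0$. $\square$
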